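# Robustly Infinite Relaxations of Continuous Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local marginal polytope LP of a continuous MRF is infinite-dimensional. Fix and Agarwal showed that it collapses to the LP of a discrete MRF when the potentials are piecewise constant or piecewise linear on a grid. We ask whether such a collapse is typical, and show that it is not. We construct an MRF with quadratic potentials such that, after any $C^2$-small perturbation, every optimal solution of the LP has infinite support. On the same open set, no level of the piecewise polynomial dual hierarchy is exact. With $K$ pieces of any fixed degree the error is at least of order $K^{-2-\kappa}$, where $\kappa>0$ can be chosen in advance. This is nearly the worst rate possible for smooth potentials. For Lipschitz potentials we give a classification: a connected factor graph typically has discrete solutions if and only if it has at most one cycle.

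## 1 Introduction

MAP inference in a continuous Markov random field (MRF) is the problem

$$\min_{\mathbf x}\ \sum_i f_i(x_i)+\sum_\alpha f_\alpha(\mathbf x_\alpha),\tag{F}$$

where each $x_i$ ranges over a compact interval and each clique $\alpha$ contains at least two variables. Its standard relaxation optimizes over probability distributions that agree on single variables:

$$\min_{\mu}\ \sum_i\langle f_i,\mu_i\rangle+\sum_\alpha\langle f_\alpha,\mu_\alpha\rangle,\quad\text{s.t. }\mu_\alpha|_i=\mu_i.\tag{P-F}$$

Fix and Agarwal [6] approximate the dual of (P-F) using polynomials of degree $d$ on $K$ pieces, with error $O(1/(dK))$ for Lipschitz potentials. Their Theorems 5 and 6 show that for piecewise constant or piecewise linear potentials on a grid, (P-F) is the relaxation of a discrete MRF.

Call the potentials *discrete* if (P-F) has a finitely supported optimal solution. Equivalently, some finite choice of labels leaves the value of (P-F) unchanged. Are typical potentials discrete? Grid potentials are dense in the uniform norm, so the question concerns norms that also control derivatives.

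The closest known results suggest a positive answer. On a single cycle, (P-F) is a problem of ergodic optimization, and its discrete solutions come from periodic orbits. Generic ground states are periodic for Lipschitz functions over expanding maps [3], and for two-variable potentials with a twist condition [10]. For Tonelli Lagrangians this is Mañé's conjecture, which was proved in the $C^2$ topology on surfaces [4] and recently in general [16]. In polynomial optimization, Nie [11] showed that the dense moment hierarchy is generically exact at a finite level. Work on (P-F) itself has addressed tightness [13,15], convergence rates and algorithms [1], and universality for finite label sets [12]. We know of no earlier study of its generic solutions on graphs with several cycles.

Our main result is that both genericity phenomena fail for (P-F). We exhibit a $C^2$-open set of potentials, centered at quadratic ones, none of which is discrete (Theorem 1). Throughout this set the hierarchy converges at nearly its worst possible rate (Theorem 2). The set is also open among $C^\infty$ potentials, and among polynomials of any fixed degree at least two. The cliques can be chosen to share at most one variable (Corollary 1).

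The difficulty is that a smooth potential cannot enforce an equation between interior labels, since any small force displaces its minimum. We use instead the fact that an optimal coupling of several marginals may have to split atoms, as in Friesecke's example [7]. In our model two cliques take turns splitting, each split forces another at a smaller scale, and the errors contract from one scale to the next.

Section 2 builds the quadratic form responsible for the splitting. Section 3 constructs the model, and Section 4 bounds the error of the hierarchy. Section 5 classifies factor graphs for Lipschitz potentials. Section 6 is a discussion, and two proofs are deferred to Appendix A.

### 1.1 Preliminaries

We write $\langle f,\mu\rangle$ for the objective of (P-F). For bounded Borel dual variables $\lambda_{\alpha,i}$, let

$$q_i=\inf\Big[f_i-\sum_{\alpha\ni i}\lambda_{\alpha,i}\Big],\qquad q_\alpha=\inf\Big[f_\alpha+\sum_{i\in\alpha}\lambda_{\alpha,i}\Big],\qquad q(\boldsymbol\lambda)=\sum_iq_i+\sum_\alpha q_\alpha .$$

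The *reduced costs* $r_i,r_\alpha\ge0$ are the bracketed functions minus their infima. Every feasible $\mu$ satisfies

$$\sum_i\langle r_i,\mu_i\rangle+\sum_\alpha\langle r_\alpha,\mu_\alpha\rangle=\langle f,\mu\rangle-q(\boldsymbol\lambda).\tag{1}$$

For Lipschitz potentials, (P-F) has an optimal solution, and some Lipschitz $\boldsymbol\lambda$ has $q(\boldsymbol\lambda)=\mathrm{OPT}(\text{P-F})$ [6, Section 2 and Lemma 1].

The program (D-$\Lambda^{(d),K}$) maximizes $q$ over dual variables that are polynomials of degree at most $d$ on each of $K$ equal subintervals. We set

$$\mathrm{gap}(d,K)=\mathrm{OPT}(\text{P-F})-\mathrm{OPT}(\text{D-}\Lambda^{(d),K}).$$

The vector $\mathbf x^{i\to t}$ is $\mathbf x$ with coordinate $i$ replaced by $t$. By compactness, $\operatorname{supp}\mu_\alpha$ projects onto $\operatorname{supp}\mu_i$ for each $i\in\alpha$.

**Lemma 1.** *Let the potentials be Lipschitz and let $\mu$ be optimal.*

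*(a) Suppose that points $\mathbf x_\alpha\in\operatorname{supp}\mu_\alpha$, one for each $\alpha\ni i$, agree in coordinate $i$. Then their common value minimizes $t\mapsto f_i(t)+\sum_{\alpha\ni i}f_\alpha(\mathbf x_\alpha^{i\to t})$.*

*(b) Exchanging one coordinate between two points of $\operatorname{supp}\mu_\alpha$ cannot decrease the sum of their $f_\alpha$ values.*

*(c) The restriction of $\mu_\alpha$ to a Borel set minimizes $\langle f_\alpha,\cdot\rangle$ among measures with the same one-dimensional marginals.*

*Proof.* Take a continuous optimal $\boldsymbol\lambda$. By (1), the reduced costs vanish on the supports. The function in (a) is a constant plus a sum of reduced costs. In (b) the dual terms are the same before and after the exchange. If (c) failed, replacing the restriction would improve $\mu$. ∎

## 2 A quadratic form with nine zeros

Arrange 16 variables $x_l$ in a matrix, with $l=(p,j)$ and $p,j\in\mathbb F_2^2$. We call $p$ the row of $l$. Let $H_{aj}=(-1)^{a_1j_2+a_2j_1}$. This is a Hadamard matrix, with rows $H_a$. Define

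$$c_{pa}=\frac14\sum_jH_{aj}x_{pj},\qquad m_a=\frac13\sum_{p\ne a}c_{pa}.$$

Row $p$ of $\mathbf x$ is then $\sum_ac_{pa}H_a$. Let the four numbers $b_a$ be $1,2,3,4$ in some order. For $0<\eta<1/10$, set

$$\Phi=32\sum_pc_{pp}^2-B+\eta\Psi,$$

where

$$B=4\sum_am_ac_{aa},\qquad\Psi=\sum_{(a,p):\,a\ne p}\big[(c_{pa}-m_a)^2-4b_am_ac_{pp}\big].$$

Let $v^a$ be the matrix whose row $a$ is zero and whose other three rows equal $H_a$. Let $V$ consist of $0$ and the eight matrices $\pm v^a$.

**Lemma 2.** *On $\{-1,0,1\}^{16}$, the form $\Phi$ is nonnegative and vanishes exactly on $V$. A signed measure on $V$ is determined by its one-dimensional marginals. The uniform distribution on $V$ has uniform marginals on $\{-1,0,1\}$.*

*Proof.* On this set $|m_a|\le1$, and either $c_{pp}=0$ or $|c_{pp}|\ge1/4$. The terms containing $c_{pp}$ therefore sum to at least $(4-40\eta)|c_{pp}|$. So $\Phi\ge0$, with equality exactly when each row $p$ equals $\sum_{a\ne p}m_aH_a$. The points of $V$ have this property.

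Conversely, suppose $\Phi=0$. The columns of any three rows of $H$ show every sign pattern up to a global sign. Hence every signed sum of three distinct $m_a$ lies in $\{-1,0,1\}$. It follows that the four numbers $2|m_a|$ are integers, and that any three sum to $0$ or $2$. They all have the same parity, which must be even. So at most one $m_a$ is nonzero, it equals $\pm1$, and $\mathbf x\in V$.

Give $\pm v^a$ the weights $\pi_a^\pm$. The first moments of row $p$ are $\sum_{a\ne p}(\pi_a^+-\pi_a^-)H_a$, and these determine the differences. Its second moments are $\sum_{a\ne p}(\pi_a^++\pi_a^-)$, and these determine the sums. The total mass gives the weight of $0$. Finally, each coordinate takes each of its three values at three points of $V$. ∎

The next lemma says that this coupling stays optimal when the three values are blurred into clusters. For each $l$, let $X_{l,-1},X_{l,0},X_{l,1}$ be disjoint Borel sets. A point of $\prod_lX_{l,v_l}$ is said to have *type* $v$.

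**Lemma 3.** *There is $\zeta=\zeta(\eta)>0$ with the following property. Let $\nu$ be a distribution whose marginals give each $X_{l,\tau}$ mass $1/3$. Let $G$ be a Borel function that is within $\zeta$ of $\Phi(v)$ at all points of type $v$, for every $v$. If $\nu$ minimizes $\langle G,\cdot\rangle$ among distributions with its marginals, then the type is uniformly distributed on $V$ under $\nu$.*

*Proof.* Let $\pi$ be the law of the type, $\delta$ its mass outside $V$, and $\pi^*$ the uniform law on $V$. The laws $\pi$ and $\pi^*$ have the same marginals. So Lemma 2 gives $\|\pi-\pi^*\|_1\le C\delta$ for an absolute constant $C$.

Remove from $\nu$ a submeasure $\nu^-$ whose types have law $(\pi-\pi^*)_+$. Add a measure $\nu^+$ whose types have law $(\pi^*-\pi)_+$. Given the type $v$, draw the coordinates of $\nu^+$ independently, the $l$-th from the $l$-th marginal of $\nu^-$ conditioned on $X_{l,v_l}$. The two type laws have equal marginals, so $\nu^+$ and $\nu^-$ do too.

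The cost changes by at most $(C\zeta-\Phi_0)\delta$, where $\Phi_0$ is the least positive value of $\Phi$ on $\{-1,0,1\}^{16}$. For $\zeta<\Phi_0/C$, optimality forces $\delta=0$. ∎

We also need the gradient of $\Phi$. At $\sigma v^a$, with $\sigma=\pm1$, we have $m_a=\sigma$, while all other $m_{a'}$ and all $c_{pp}$ vanish. For $l=(p,j)$ this gives

$$\partial_l\Psi(\sigma v^a)=0\quad\text{if }p=a,\qquad\quad\partial_l\Phi(\sigma v^a)=-\sigma\eta\, b_aH_{pj}\quad\text{if }p\ne a.\tag{2}$$

Write $(a,j)\sim(p,j')$ if $p\ne a$ and $j+j'\in\{0,a+p\}$. The second condition is equivalent to $H_{aj}H_{aj'}=H_{pj}H_{pj'}$. Each index has six neighbors, two in each other row. For $l=(a,j)$,

$$\partial_lB=\frac1{12}\sum_{p\ne a}\sum_{j'}\big(H_{aj}H_{aj'}+H_{pj}H_{pj'}\big)x_{pj'}=\frac16\sum_{(p,j')\sim l}H_{aj}H_{aj'}\,x_{pj'}.\tag{3}$$

Define a matrix $\Pi$ on the 32 pairs $(l,\tau)$ with $\tau=\pm1$. Its entry between $((a,j),\tau)$ and $((p,j'),\tau')$ is $1/6$ if $(a,j)\sim(p,j')$ and $\tau\tau'=H_{aj}H_{aj'}$. All other entries are zero.

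**Lemma 4.** *$\Pi$ is symmetric and stochastic, and $\|\Pi y\|_2\le\|y\|_2/\sqrt3$ for every $y$ of mean zero.*

*Proof.* The first claim follows from the description of $\sim$. On vectors even in $\tau$, the matrix $\Pi$ averages over neighbors. The graph $\sim$ is the Cayley graph of $\mathbb F_2^4$ generated by the nonzero elements of two complementary planes. So the eigenvalues are $1$, which is simple, and $\pm1/3$.

On vectors odd in $\tau$, (3) shows that $\Pi$ acts as the Hessian of $B$. The gradients of the eight functions $c_{aa}$ and $m_a$ are orthogonal, with lengths $1/2$ and $1/(2\sqrt3)$ respectively. So the eigenvalues are $0$ and $\pm1/\sqrt3$. ∎

## 3 A smooth model with no discrete solution

### 3.1 The model

Take the 16 variables $x_l\in[-2,2]$ and three more variables $z_1,z_2,z_3\in[0,1]$. The unary terms are $\frac12x_l^2$ and $4Sz_k(1-z_k)$. There are three cliques $\alpha,\beta,\gamma$, with potentials

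$$\begin{aligned}f_\alpha(\mathbf x,\mathbf z)&=\theta\Phi(\mathbf x)-(z_1-z_2)\sum_lx_l+S(z_1+z_2+z_3-1)^2,\\ f_\beta(\mathbf x)&=\theta\Phi(\mathbf x),\\ f_\gamma(\mathbf z)&=S\sum_{k<k'}(z_k-z_{k'})^2.\end{aligned}$$

Let $\mathcal U$ be the open set of potentials obtained by adding, to each unary and clique term, an arbitrary function of its variables with $C^2$ norm less than $\theta^2$.

We choose $S$ large, then $\eta$ small, and then $\theta$ small. In the proofs of this section and the next, the constants in $O(\cdot)$ are absolute. In particular, they do not depend on these three parameters.

**Theorem 1.** *For every $f\in\mathcal U$ and every optimal solution $\mu$ of (P-F), each of the 16 marginals $\mu_l$ has infinite support.*

For the rest of the section, fix $f\in\mathcal U$ and an optimal $\mu$.

### 3.2 The first level

The variables $\mathbf z$ serve only to create three clusters of exactly equal mass.

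**Lemma 5.** *Under $\mu_\alpha$, the vector $\mathbf z$ is uniformly distributed on the unit vectors $e_1,e_2,e_3$.*

*Proof.* For the variable $z_k$, the function in Lemma 1(a) has second derivative $-2S+O(\theta^2)<0$. So $z_k\in\{0,1\}$ on all supports. Let

$$\delta=\mu_\alpha\big(\mathbf z\notin\{e_1,e_2,e_3\}\big)+\mu_\gamma\big(\mathbf z\notin\{\mathbf 0,\mathbf 1\}\big).$$

The means of the $z_k$ differ by at most $\delta$, and their sum is within $2\delta$ of $1$. Hence the law of $\mathbf z$ under $\mu_\alpha$ is within $O(\delta)$ of the claimed law in total variation. Likewise $\mu_\gamma$ is within $O(\delta)$ of the law giving $\mathbf 0$ and $\mathbf 1$ masses $2/3$ and $1/3$.

Change $\mathbf z$ with probability $O(\delta)$ to obtain exactly these laws, leaving $\mathbf x$ unchanged. The result is feasible. The terms containing $S$ decrease by at least $S\delta$, and the others change by $O(\delta)$. For large $S$ this forces $\delta=0$. ∎

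Put $F_\alpha=f_\alpha(\cdot,e_3)$ and $F_\beta=f_\beta$. The function $\sum_lf_l+F_\alpha+F_\beta$ is uniformly convex, and has a critical point $\mathbf x^*=O(\theta^2)$. Move the origin to $\mathbf x^*$. Then subtract from $f_l,f_\alpha,f_\beta$ the first-order Taylor polynomials of $f_l,F_\alpha,F_\beta$ there.

These affine functions sum to a constant, and their linear parts can be absorbed into the dual variables. So the optimal solutions are unchanged, as is $\mathrm{gap}(d,K)$ for $d\ge1$. For $F=F_\alpha$ or $F_\beta$ we now have

$$F(\mathbf x)=\theta\Phi(\mathbf x)+O(\theta^2|\mathbf x|^2),\quad\nabla F(\mathbf x)=\theta\nabla\Phi(\mathbf x)+O(\theta^2|\mathbf x|),\quad f_l'(t)=t+O(\theta^2|t|).\tag{4}$$

Suppose that $(\mathbf x,\mathbf z)\in\operatorname{supp}\mu_\alpha$ and $\mathbf x'\in\operatorname{supp}\mu_\beta$ have $x_l=x'_l$. The function in Lemma 1(a) has derivative $t-(z_1-z_2)+O(\theta)$, so its minimizer is interior. Thus

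$$x_l=z_1-z_2+O(\theta),\tag{5}$$

and

$$f_l'(x_l)+\partial_lF_\alpha(\mathbf x)+\partial_lF_\beta(\mathbf x')=0\quad\text{if }\mathbf z=e_3.\tag{6}$$

### 3.3 Passing from one level to the next

Call $\alpha$ the *writer* of level $n$ when $n$ is even, and $\beta$ the writer when $n$ is odd. The other one is the *reader* of level $n$. The following lemma implies Theorem 1.

**Lemma 6.** *There are numbers $u_0\in[1/2,2]$ and $u_{n+1}\in[\theta u_n/2,\,2\theta u_n]$ such that the following hold for all $n\ge0$, with $I_{-1}=\mathbb R$ and $I_n=(-u_n/2,u_n/2)$.*

*(i) For each $l$, the set $\operatorname{supp}\mu_l\cap I_{n-1}$ consists of three clusters of mass $3^{-n-1}$. They lie within $\sqrt\theta\,u_n$ of $-u_n$, $0$ and $u_n$ respectively.*

*(ii) If a support point of the writer of level $n$ has $x_l\in I_n$ for one $l$, then it has $x_l\in I_n$ for all $l$.*

*Proof.* We use induction, carrying one more estimate. Index the 32 outer clusters of level $n$ by their variable and sign, $(l,\tau)$. Let $y_{l,\tau}$ be the least absolute value in the cluster, and let $w_{l,\tau}$ be its diameter. Define $u_n$ as the mean of the entries of $y$. The additional claim is

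$$\omega_n:=\frac{\|y-u_n\mathbf 1\|_2+3\|w\|_1}{u_n}\le\sqrt\theta.\tag{7}$$

The outer clusters lie within $\omega_nu_n$ of $\pm u_n$.

For $n=0$, all claims follow from Lemma 5 and (5). These also show that a support point of $\mu_\alpha$ with some $x_l\in I_0$ has $\mathbf z=e_3$. Statement (ii) is trivial for $n=-1$. Now assume the claims up to level $n$.

*Step 1: the types.* Let $A$ be the set of support points of the reader with all $x_l\in I_{n-1}$. The reader's potential on $A$ is $F_\alpha$ or $F_\beta$, and we call it $F$. The reader of level $n$ is the writer of level $n-1$. So by (ii), its distribution restricted to $A$ has as marginals the restrictions of the $\mu_l$ to $I_{n-1}$.

Define types using the clusters of level $n$. By (4), at points of type $v$,

$$F/(\theta u_n^2)=\Phi(v)+O(\sqrt\theta).$$

Lemmas 1(c) and 3 show that each type in $V$ has mass $3^{-n-2}$, and that all other types have mass zero. The points of a given type form a relatively open subset of the support. Hence every point of $A$ has its type in $V$.

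*Step 2: the central cluster splits.* Let $\rho$ be the largest absolute value in the 16 central clusters. Each point of a central cluster is a coordinate $x_l$ of some $\mathbf x\in A$. Choose a support point of the writer with the same coordinate $l$. By (ii), all 16 of its coordinates have absolute value at most $\rho$. So (4) and (6) give

$$x_l=-\theta\,\partial_l\Phi(\mathbf x)+O(\theta\rho+\theta^2u_n).$$

It follows that $\rho=O(\theta u_n)$, and that the error term is $O(\theta^2u_n)$. If $\mathbf x$ has type $0$, then $|\mathbf x|=O(\theta u_n)$, and hence $x_l=O(\theta^2u_n)$ for all $l$.

Otherwise $\mathbf x$ has type $\sigma v^a$ and $l=(a,j)$. We estimate the three parts of $\partial_l\Phi(\mathbf x)$.

- The derivative of $32\sum_pc_{pp}^2$ involves only row $a$, so it is $O(\theta u_n)$.
- By (2), the derivative of $\eta\Psi$ is $O(\eta(\omega_n+\theta)u_n)$.
- In (3), the entry $x_{pj'}$ has sign $\sigma H_{aj'}$. So all six terms have the same sign $\sigma H_{aj}$.

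With $\xi=(\eta\omega_n+\theta)u_n$, we obtain

$$\sigma H_{aj}\,x_l=\frac\theta6\sum_{l'\sim l}|x_{l'}|+O(\theta\xi).\tag{8}$$

The types $0$ and $\pm v^a$ therefore divide the central cluster of $l$ into three new clusters, near $0$ and $\pm\theta u_n$. Each has mass $3^{-n-2}$. Let $y',w'$ be the data of the new outer clusters. By (8),

$$y'=\theta(\Pi y+\Delta)+O(\theta\xi),\qquad0\le\Delta\le\Pi w.\tag{9}$$

In particular $u_{n+1}=\theta u_n(1+O(\sqrt\theta))$. A support point of the reader with some $x_l\in I_{n+1}$ lies in $A$ and has type $0$. This proves (ii) at level $n+1$. The new central clusters satisfy (i), so it remains to prove (7).

*Step 3: the diameters contract.* For $v\in V$ with $v_l\ne0$, let $Y_{l,v}$ be the set of $l$-th coordinates of the points of $A$ of type $v$. Each old outer cluster is the union of three such sets. We claim that they do not interleave.

Let $\mathbf x,\tilde{\mathbf x}\in A$ have distinct types $v,\tilde v$ with $v_l=\tilde v_l\ne0$. Lemma 1(b) says that

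$$\int_{x_l}^{\tilde x_l}\big[\partial_lF(\mathbf x^{l\to t})-\partial_lF(\tilde{\mathbf x}^{l\to t})\big]\,dt\ge0.$$

The integrand is $\theta u_n\big(\partial_l\Phi(v)-\partial_l\Phi(\tilde v)+O(\sqrt\theta)\big)$. The two types have different zero rows. So by (2), their derivatives differ by at least $\eta$. For small $\theta$, the types therefore determine a weak ordering of $x_l$ and $\tilde x_l$. This proves the claim, and gives

$$\sum_{l,v}\operatorname{diam}Y_{l,v}\le\|w\|_1.$$

By (8), the new cluster of $l$ produced by the type $v$ has diameter at most $\frac\theta6\sum_{l'\sim l}\operatorname{diam}Y_{l',v}+O(\theta\xi)$. Each $l'$ with $v_{l'}\ne0$ has exactly two neighbors in the zero row of $v$. Summing over the new outer clusters,

$$\|w'\|_1\le\frac\theta3\|w\|_1+O(\theta\xi).\tag{10}$$

*Step 4: the positions contract.* We have $\|\Delta\|_2\le\|\Pi w\|_1=\|w\|_1$. So (9) and Lemma 4 give

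$$\|y'-u_{n+1}\mathbf 1\|_2\le\frac\theta{\sqrt3}\|y-u_n\mathbf 1\|_2+\theta\|w\|_1+O(\theta\xi).$$

Adding three times (10) yields $\omega_{n+1}u_{n+1}\le\frac23\theta\omega_nu_n+O(\theta\xi)$. Hence

$$\omega_{n+1}\le\Big(\frac23+O(\eta)+O(\sqrt\theta)\Big)\sqrt\theta\le\sqrt\theta.\qquad∎$$

## 4 Lower bounds for D-$\Lambda^{(d),K}$

Every model with $C^2$ potentials has $\mathrm{gap}(1,K)\le C_fK^{-2}$. This follows from the interpolation idea behind [6, Theorem 6]. Solve the discrete LP on the grid of knots and extend its dual variables linearly. Multilinear interpolation changes each potential by at most a constant times $K^{-2}$, and the discrete LP has value at least $\mathrm{OPT}(\text{P-F})$.

On $\mathcal U$, no fixed degree does substantially better.

**Theorem 2.** *Let $\kappa>0$, and let $\theta$ also satisfy $(2\theta)^\kappa\le1/3$. There is $c>0$ such that for all $f\in\mathcal U$ and all $d,K\ge1$,*

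$$\mathrm{gap}(d,K)\ge c\,(d^2K)^{-2-\kappa},\qquad\mathrm{gap}(d,1)\ge c\,d^{-2-\kappa}.$$

*Proof.* Let $\boldsymbol\lambda\in\Lambda^{(d),K}$ and $g=\mathrm{OPT}(\text{P-F})-q(\boldsymbol\lambda)$. Fix $l$ and write $\phi=\lambda_{\beta,l}$. We keep the notation of Section 3.

We first find the slopes that $\phi$ must imitate. Glue $\mu_\alpha$ and $\mu_\beta$ along $x_l$. By (1), the sum $r_\alpha+r_\beta+r_l$ has expectation at most $g$. So for each $n\ge1$, the positive cluster of level $n$ contains a point $t_n$, lying under support points $(\mathbf x,e_3)$ and $\mathbf x'$, at which this sum is at most $3^{n+1}g$. Using (6), put

$$s_n=-\partial_lF_\beta(\mathbf x')=f_l'(t_n)+\partial_lF_\alpha(\mathbf x).$$

Replace the common coordinate $t_n$ by any $t$. The inequality $r_\beta\ge0$ bounds $\phi(t)$ from below, and $r_\alpha+r_l\ge0$ bounds it from above. By Taylor's formula,

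$$|\phi(t)-\phi(t_n)-s_n(t-t_n)|\le O\big((t-t_n)^2\big)+3^{n+1}g.\tag{11}$$

By Lemma 6, whichever of $\mathbf x,\mathbf x'$ belongs to the reader has norm $O(u_n)$. Therefore

$$s_n=t_n+O(\theta u_n)\quad(n\text{ odd}),\qquad s_n=O(\theta u_n)\quad(n\text{ even}).\tag{12}$$

Next we show that $\phi$ is almost quadratic at small scales. Some piece contains $(0,1/K)$ or $(-1/K,0)$. We assume the former, since otherwise we can use the negative clusters. For the first bound, let $J=[0,1/K]$ and $h=1/(d^2K)$. For the second, let $J=[-1,1]$ and $h=1/d$. We identify $\phi$ with its polynomial on $J$, and (11) extends to the endpoints by continuity. The inequalities of Markov and Bernstein respectively [5] give

$$|\psi'(t)|\le\frac2h\max_J|\psi|\qquad(t\in J,\ |t|\le1/2)\tag{13}$$

for every polynomial $\psi$ of degree at most $d$.

Let $n$ be the least odd integer with $u:=u_n\le\theta^4h$. Suppose, for a contradiction, that $g\le\theta^43^{-n}u^2$. After subtracting a constant from $\phi$, (11) gives $\phi(t)=O(t^2+u^2)$. Write

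$$\phi(t)=\ell(t)+t(t-u)\psi(t),$$

where $\ell$ is affine. Then $\ell(t)=O(u^2+u|t|)$, so $\psi=O(1)$ on $J\setminus(-2u,2u)$. By (13), $\max_J|\psi|\le O(1)+O(\theta^4)\max_J|\psi|$. Thus $\psi=O(1)$ on all of $J$, and $\psi$ varies by $O(\theta^4)$ on $[0,2u]$. On that interval, $\phi=\chi+O(\theta^4u^2)$ for a quadratic $\chi$ with $\chi''=O(1)$.

For $k=n,n+1,n+2$, apply (11) at level $k$ with $t=t_k+\theta^2u$. This gives $\chi'(t_k)=s_k+O(\theta^2u)$. By (12), the affine function $\chi'(t)-t$ is $O(\theta u)$ at $t_n$ and $O(\theta^2u)$ at $t_{n+2}$. Its slope is therefore $O(\theta)$, and its value at $t_{n+1}$ is $O(\theta^2u)$. But (12) also gives $\chi'(t_{n+1})=O(\theta^2u)$. So $t_{n+1}=O(\theta^2u)$, which contradicts $t_{n+1}\ge\theta u/4$ for small $\theta$.

Hence $g>\theta^43^{-n}u^2$. The minimality of $n$ gives $u\ge\theta^6h/4$. Since $u\le2(2\theta)^n$, we also have $3^{-n}\ge(u/2)^\kappa$. So $g\ge c\,h^{2+\kappa}$. ∎

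Moving the knots cannot make a level exact either. If $g=0$, then (11) gives $\phi'(t_n)=s_n$, and by (12) the ratio $s_n/t_n$ has no limit. So no optimal $\phi$ is piecewise polynomial, on any finite partition.

The cliques of our model overlap heavily, but this is only a convenience. The next statement is proved in Appendix A.

**Corollary 1.** *The conclusions of Theorems 1 and 2 hold on a $C^2$ neighborhood of a quadratic model with 38 variables, in which any two cliques share at most one variable.*

## 5 Lipschitz potentials

Now let all domains be $[0,1]$. Measure each potential by its uniform norm plus its Lipschitz constant for the $\ell^1$ metric. The *factor graph* joins each clique to its variables.

**Theorem 3.** *Let the factor graph be connected.*

*(a) If it has at most one cycle, then for an open dense set of Lipschitz potentials, every optimal solution of (P-F) is finitely supported. This remains true when the clique potentials are fixed and only the unary terms vary.*

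*(b) Otherwise, there is a nonempty open set of Lipschitz potentials for which (P-F) has a unique optimal solution, and every $\mu_i$ is uniform on $[0,1]$.*

Part (a) is the counterpart of the periodicity theorems [3,4,10,16]. Their hypotheses do not cover it, so we use the following lemma, proved in Appendix A. A *loop* $Q$ is a cyclic sequence of $|Q|$ points of $[0,1]$. Its cost under a function $h$ is $h(Q)=\sum_th(x_t,x_{t+1})$, and its mean cost is $h(Q)/|Q|$.

**Lemma 7.** *Let $h$ be Lipschitz on $[0,1]^2$ and let $\epsilon>0$. For some finite set $P$, the function $h(x,y)+\epsilon\operatorname{dist}(x,P)$ has a loop of least mean cost.*

*Proof of Theorem 3.* Constants may now depend on the model and on $\epsilon$. Let $W(\mu,\mu^*)$ be the sum of the Wasserstein distances $W_1$ between corresponding unary and clique distributions. Following [2], call $f$ *sharp* if there is $C$ such that every feasible $\mu$ has an optimal $\mu^*$ with $W(\mu,\mu^*)\le C\langle f,\mu-\mu^*\rangle$. If all terms of $g$ are $L$-Lipschitz with $L<1/C$, then

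$$\langle f+g,\mu-\mu^*\rangle\ge(1-CL)\langle f,\mu-\mu^*\rangle.$$

So for all potentials near a sharp $f$, every optimal solution is also optimal for $f$.

(a) Consistent marginals on a tree glue to a joint distribution, so a tree has an optimal Dirac solution. If there is one cycle, cut it by replacing a variable $x_i$, in one clique of the cycle, with a copy $y$. Let $h(x_i,y)$ be the energy of the resulting tree, minimized over the other variables. This function is Lipschitz.

By gluing, $\mathrm{OPT}(\text{P-F})$ is the minimum of $\langle h,\pi\rangle$ over distributions $\pi$ with equal marginals. Each loop gives a finitely supported feasible solution whose value is its mean cost. Conversely, run the stationary Markov chain defined by $\pi$ for $m$ steps and close the path. The expected mean cost is $\langle h,\pi\rangle+O(1/m)$. So a loop of least mean cost gives an optimal solution. By Lemma 7, an arbitrarily small change in $f_i$ makes $f$ discrete.

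Let $P_j$ be the finite supports of the unary marginals of this solution. Add $\epsilon\operatorname{dist}(x_j,P_j)$ to every $f_j$. All optimal solutions are now supported on the sets $P_j$.

Suppose that a feasible $\mu$ has excess cost $\delta$. Rounding each variable to a nearest point of $P_j$ moves $\mu$ by $O(\delta)$. It gives a feasible point of the finite LP on these labels, with excess $O(\delta)$. Finite LPs are sharp by Hoffman's error bound [8]. So the new potentials are sharp, which proves (a).

(b) Let $\mathsf T(x)=1-|2x-1|$ and $\mathsf R(x)=1-x$. Both preserve the uniform distribution $U$. Let $\mathsf S\nu$ be the average of the images of $\nu$ under $x/2$ and $1-x/2$. The operator $\mathsf S$ fixes $U$, contracts $W_1$ by a factor $1/2$, and satisfies $\mathsf S\mathsf T\nu=\frac12(\nu+\mathsf R\nu)$. The triangle inequality along $\nu,\ \mathsf S\mathsf T\nu,\ \mathsf S\nu,\ U$ then gives

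$$W_1(\nu,U)\le W_1(\nu,\mathsf R\nu)+W_1(\nu,\mathsf T\nu).\tag{14}$$

Choose a spanning tree of the factor graph, and for each clique $\alpha$ a tree neighbor $i(\alpha)$. At least two edges lie outside the tree. Assign them the maps $\mathsf T$ and $\mathsf R$, and assign the identity to all other edges. Call these maps $\varphi_{\alpha,i}$, and set

$$f_i=0,\qquad f_\alpha=\sum_{i\in\alpha}\big|x_i-\varphi_{\alpha,i}(x_{i(\alpha)})\big|.$$

Let $\mu_i^*=U$, and let $\mu^*_\alpha$ be the image of $U$ under $(\varphi_{\alpha,i})_{i\in\alpha}$. This solution is feasible and has cost zero.

Suppose $\mu$ is feasible with cost $\delta$. The tree edges show that all $\mu_i$ are within $O(\delta)$ of one another. The two special edges and (14) then put them within $O(\delta)$ of $U$. Since $\langle f_\alpha,\mu_\alpha\rangle\le\delta$, it follows that $W(\mu,\mu^*)=O(\delta)$. So $f$ is sharp, with unique solution $\mu^*$. ∎

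## 6 Discussion

The infinite dimension of (P-F) cannot be removed by putting the potentials in general position. This bears on the choice between $d$ and $K$ considered in [6]. One might hope that higher degrees give faster rates for typical polynomial potentials. On our open set, every fixed degree $d\ge1$ has error between constant multiples of $K^{-2-\kappa}$ and $K^{-2}$.

There is also a consequence for the sparse moment hierarchy [14] on the cliques of Corollary 1. A certificate of order $r$ writes the energy, minus a lower bound, as a sum of clique polynomials of degree at most $2r$ that are nonnegative on the box. Each monomial in two or more variables belongs to at most one clique. So the certificate gives dual variables of degree at most $2r$ with at least the same value. These relaxations therefore stay below $\mathrm{OPT}(\text{P-F})$ by at least a constant times $r^{-2-\kappa}$, on an open set of sparse quadratic objectives. This contrasts with the generic exactness of the dense hierarchy [11].

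Our smooth example uses higher-order cliques. The splitting in Lemma 3 has no analogue for two marginals, because the vertices of the corresponding transportation polytope are permutations. We do not know whether typical *pairwise* $C^2$ potentials are discrete on every graph.

## A Proofs

**Corollary 1.** *The conclusions of Theorems 1 and 2 hold on a $C^2$ neighborhood of a quadratic model with 38 variables, in which any two cliques share at most one variable.*

*Proof.* Give $\beta$ and $\gamma$ private copies $x_l'\in[-3,3]$ and $z_k'\in[-1,2]$ of their variables, with zero unary terms. Join each copy to its original by a pairwise term $\Gamma(x_l-x_l')^2$ or $\Gamma(z_k-z_k')^2$.

For potentials near these, let $\tilde f_\beta(\mathbf x)$ be the minimum over $\mathbf x'$ of the sum of all terms containing $\mathbf x'$. Define $\tilde f_\gamma(\mathbf z)$ in the same way. For large $\Gamma$, these minimizations are uniformly convex and have interior minimizers.

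Without perturbation, $\tilde f_\beta$ and $\tilde f_\gamma$ are quadratics that converge to the original potentials as $\Gamma\to\infty$. For fixed $\Gamma$, the implicit function theorem shows that they are $C^2$ and depend continuously on the potentials in that norm. So on a $C^2$ neighborhood of the new model, eliminating the copies gives a model in $\mathcal U$.

Each eliminated part of the factor graph is a tree. By gluing, the two LPs have the same value, and an optimal solution of the new one gives an optimal solution of the old one with the same $\mu_l$. Also, any dual variables for the new model give dual variables for the old one, by discarding those attached to the copies. This does not decrease $q$, because a sum of infima is at most the infimum of the sum. ∎

**Lemma 7.** *Let $h$ be Lipschitz on $[0,1]^2$ and let $\epsilon>0$. For some finite set $P$, the function $h(x,y)+\epsilon\operatorname{dist}(x,P)$ has a loop of least mean cost.*

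*Proof.* The ideas of penalizing the distance to a good loop, and of cutting loops in two, come from [3,9].

Let $L>0$ be a Lipschitz constant of $h$. Subtract a constant so that the infimum of the mean costs is zero. Let $c(N)\ge0$ be the least total cost of a loop of length at most $N$. If some $c(N)=0$, take for $P$ the points of a loop attaining it. So assume that all $c(N)>0$. We use two operations. Moving a point by $\delta$ changes the cost by at most $2L\delta$. A loop with a repeated point splits into two loops of the same total cost.

First, $c(N)\to0$. Otherwise $c\ge c_0>0$, and we take $m=\lceil4L/c_0\rceil$. Among any $m+1$ consecutive points of a loop, two are within $1/m$. Merging them costs at most $c_0/2$ and splits off a loop of length at most $m$. By induction $h(Q)\ge c_0|Q|/(2m)$ for all $Q$, a contradiction.

Fix an integer $T\ge6L/\epsilon$, and let $R=4T^2$. Call $N$ a *drop* if $c(N)<c(N-1)$. There are infinitely many drops. We claim that some drop $N\ge2TR$ satisfies

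$$c\big(\lfloor(N+R)/2\rfloor\big)\ge2T\big(c(N)-c(N+R)\big).\tag{15}$$

If not, then $c(N+R)<(1-\frac1{2T})c(N)$ at every large drop. So large drops are at most $R$ apart, and $c(n+2R)\le(1-\frac1{2T})c(n)$ for all large $n$. Then $c(N)/c(\lfloor(N+R)/2\rfloor)\to0$, which gives (15) after all.

Fix such an $N$. A loop attaining $c(N)$ has length exactly $N$. Let $P$ be its set of points, and let $E=c(N)/N$ be its mean cost. Put

$$D(Q)=\sum_t\operatorname{dist}(x_t,P),\qquad J_k(Q)=h(Q)+\frac{2Lk}TD(Q).$$

It suffices to prove $J_3(Q)\ge E|Q|$ for every $Q$. To *round* a point means to move it to a nearest point of $P$.

*If $|Q|\le N+R$, then $J_1(Q)\ge E|Q|$.* This is clear when $|Q|\le N$. Otherwise, rounding every point creates a repetition. With $a=c(\lfloor(N+R)/2\rfloor)$ and $b=c(N+R)$, splitting gives $h(Q)+2LD(Q)\ge a+b$. Also $h(Q)\ge b$. Using (15) and $a\ge c(N)$,

$$J_1(Q)\ge b+\frac aT\ge c(N)+\frac{c(N)}{2T}\ge E(N+R).$$

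*If $|Q|\le NT$, then $J_2(Q)\ge E|Q|$.* Fewer than $R$ points are farther than $D(Q)/R$ from $P$. So any piece longer than $N+R$ contains two other points that round to the same element of $P$. Round them and split the piece. Repeat until all pieces have length at most $N+R$, or there are $2T$ pieces.

The total movement is at most $4TD(Q)/R=D(Q)/T$. So $J_2(Q)$ is at least the sum of $J_1$ over the pieces. In the first case, the previous step applies to every piece. In the second, at least $T$ pieces have length at most $N$, and together they cost at least $Tc(N)\ge E|Q|$.

*Every $Q$ has $J_3(Q)\ge E|Q|$.* By repeating $Q$, we may assume that $T$ divides $|Q|$. For some offset, rounding every $T$-th point moves the points by at most $D(Q)/T$ in total. Splitting at repetitions among the rounded points leaves pieces of length at most $NT$. The sum of $J_2$ over these pieces is at most $J_3(Q)$, and the previous step applies to each. ∎

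## References

1. Bauermeister, H., Laude, E., Möllenhoff, T., Moeller, M., Cremers, D.: Lifting the convex conjugate in Lagrangian relaxations: A tractable approach for continuous Markov random fields. SIAM Journal on Imaging Sciences 15 (2022)
2. Burke, J.V., Ferris, M.C.: Weak sharp minima in mathematical programming. SIAM Journal on Control and Optimization 31 (1993)
3. Contreras, G.: Ground states are generically a periodic orbit. Inventiones Mathematicae 205 (2016)
4. Contreras, G.: Proof of the $C^2$ Mañé's conjecture on surfaces. arXiv:2408.01009 (2024)
5. DeVore, R.A., Lorentz, G.G.: Constructive Approximation. Springer (1993)
6. Fix, A., Agarwal, S.: Duality and the continuous graphical model. In: European Conference on Computer Vision (2014)
7. Friesecke, G.: A simple counterexample to the Monge ansatz in multimarginal optimal transport, convex geometry of the set of Kantorovich plans, and the Frenkel–Kontorova model. SIAM Journal on Mathematical Analysis 51 (2019)
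8. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. Journal of Research of the National Bureau of Standards 49 (1952)
9. Huang, W., Lian, Z., Ma, X., Xu, L., Zhang, Y.: Ergodic optimization theory for a class of typical maps. arXiv:1904.01915 (2019)
10. Kajihara, Y., Motonaga, S., Shinoda, M.: The Aubry set for the XY model and typicality of periodic optimization for 2-locally constant potentials. arXiv:2504.00499 (2025)
11. Nie, J.: Optimality conditions and finite convergence of Lasserre's hierarchy. Mathematical Programming 146 (2014)
12. Průša, D., Werner, T.: Universality of the local marginal polytope. In: IEEE Conference on Computer Vision and Pattern Recognition (2013)
13. Ruozzi, N.: Exactness of approximate MAP inference in continuous MRFs. In: Advances in Neural Information Processing Systems (2015)
14. Waki, H., Kim, S., Kojima, M., Muramatsu, M.: Sums of squares and semidefinite program relaxations for polynomial optimization problems with structured sparsity. SIAM Journal on Optimization 17 (2006)
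15. Wald, Y., Globerson, A.: Tightness results for local consistency relaxations in continuous MRFs. In: Uncertainty in Artificial Intelligence (2014)
16. $C^2$-generic periodicity and hyperbolicity of Aubry sets. Preprint, arXiv:2612.20702 (2026)
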